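# Maintaining Strong $k$-Consistency Revisited: Lower Bounds for Every Variable Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

A backtracking algorithm can be strengthened by ordering its variables better, by backjumping, or by maintaining more local consistency. Chen and van Beek (2001) showed that a "perfect" variable ordering makes conflict-directed backjumping (CBJ) redundant, and that maintaining strong $k$-consistency ($\mathrm{MC}_k$) can be exponentially better than CBJ. Their separation depends on a poor ordering. In this paper, we construct insoluble problems on $n$ variables that strong $(k+1)$-consistency refutes without search, but that are hard for $\mathrm{MC}_k$-CBJ under *every* dynamic ordering. The algorithm branches on the values of single variables, justifies its conflict sets by propagation, and records no nogoods. With binary constraints and a polynomial domain size $d$, it needs $d^{(1-\varepsilon)(n-k-1)}$ nodes, which is optimal up to the $\varepsilon$. With ternary constraints, fixed $k\ge2$, and constant domain size, it needs $2^{\Omega(n/\log^* n)}$ nodes. Each further unit of arity, up to $k+1$, replaces $\log^*$ by the next function in the inverse Ackermann hierarchy. Measured in the number of variables, this improves on the $2^{\Omega(n/\log n)}$ bound known from pebbling formulas. Finally, we give Boolean problems on which CBJ needs $2^{(1-\varepsilon)n}$ nodes although strong $O(\alpha(n))$-consistency refutes them, where $\alpha$ is the inverse Ackermann function.

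## 1. Introduction

Backtracking algorithms for constraint satisfaction problems (CSPs) usually combine a variable ordering heuristic with constraint propagation, and sometimes with conflict-directed backjumping (CBJ) (Prosser, 1993). These techniques overlap in their effects, so it is natural to ask when one can do the work of another (Kondrak & van Beek, 1997).

Chen and van Beek (2001) prove that every run of CBJ is matched by chronological backtracking (BT) under a suitable "perfect" dynamic ordering. They also define the algorithms $\mathrm{MC}_k$, which maintain strong $k$-consistency. For a common ordering, they show that $\mathrm{MC}_{k+1}$ is never worse than $\mathrm{MC}_k$, and that $\mathrm{MC}_k$ can be exponentially better than CBJ. However, their example contains an insoluble subproblem on $k+1$ variables. If these are instantiated first, even BT needs only a constant number of nodes. This leaves open how much one level of consistency can save over an algorithm that has both backjumping and a perfect ordering.

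The closest earlier results are in proof complexity, where backtracking corresponds to tree-like resolution and a fixed level of consistency to resolution of constant width. Ben-Sasson, Impagliazzo, and Wigderson (2004) use the graphs of Paul, Tarjan, and Celoni (1977) to build formulas on $n$ variables that have constant-width refutations but need tree-like size $2^{\Omega(n/\log n)}$. This is the best published bound we know of for constant width. Pudlák and Impagliazzo (2000) obtain tree-like size $2^{(1-\varepsilon)n}$, but without a narrow refutation. Razborov (2016) and Berkholz and Nordström (2016) obtain trade-offs for narrow refutations by letting many parts of a formula share a small pool of variables. Li and Zhong (2026) use such condensation to obtain formulas with polynomial-size resolution refutations for which linear depth requires size $2^{\Omega(n)}$.

In this paper, we present three lower bounds that hold for all dynamic orderings. With binary constraints and polynomially large domains, the gap between $\mathrm{MC}_k$-CBJ and $\mathrm{MC}_{k+1}$ can be nearly the whole search tree (Theorem 4). Our main result is that with constant domains, arity $r$, and fixed $k\ge r-1$, the gap can be $2^{\Omega(n/\lambda_r(n))}$. Here $\lambda_2$ is the logarithm, $\lambda_3$ is $\log^*$, and so on (Theorem 11). For $r\ge3$ this is more than generalized arc consistency (GAC) can ever save over a perfect ordering when domain size and arity are bounded (Theorem 12). We then transfer the construction to Boolean domains (Theorem 13).

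Our bounds are in terms of the number of variables. The instances have up to $O(n^3)$ constraints, and we claim no improvement in terms of formula length. The main construction is probabilistic and its constants are large.

## 2. Background

In this section, we define the levels of consistency, the algorithms, and the slowly growing functions that appear in our results.

### 2.1 Local Consistency

A CSP $P$ has $n$ variables with finite domains of size at most $d$, and a set of constraints. A *tuple* $t$ assigns values to a set $vars(t)$ of variables, and $t[S]$ is its restriction to $S$. A tuple is *consistent* if it satisfies each constraint whose variables it all assigns. For consistent $t$, the *induced CSP* $P|_t$ results from substituting $t$ into the constraints. Thus $s$ is consistent in $P|_t$ exactly when $t\cup s$ is consistent in $P$.

The following rules describe what is removed when strong $k$-consistency (Freuder, 1978) is enforced. They play the role of Chen and van Beek's $k$-proof-trees.

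**Definition 1 ($k$-refutable)** *A tuple $s$ over at most $k$ variables is $k$-refutable if this follows from finitely many uses of these rules:*

1. *$s$ is inconsistent;*
2. *$s$ contains a $k$-refutable tuple;*
3. *$s$ has fewer than $k$ variables, and for some $x\notin vars(s)$ every tuple $s\cup\{x\leftarrow a\}$ is $k$-refutable.*

*Strong $k$-consistency refutes $P$ if the empty tuple is $k$-refutable.*

By repeated use of rule 3, $s$ is $k$-refutable whenever all of its extensions to some set of at most $k$ variables are.

**Definition 2 ($k$-consistent node)** *A tuple $t$ is $k$-consistent if it is consistent and strong $k$-consistency does not refute $P|_t$. Otherwise it is $k$-inconsistent. For $k=0$, only consistency is required.*

Every tuple that contains a $k$-inconsistent tuple is $k$-inconsistent (Chen & van Beek, 2001, Lemma 9).

### 2.2 Backtracking Algorithms

We only need to describe $\mathrm{MC}_k$-CBJ on insoluble problems. If the empty tuple is $k$-inconsistent, the algorithm stops. Otherwise it *expands* the empty tuple.

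To expand a node $t$, the algorithm selects an uninstantiated variable $x$ and considers its values $a$ in turn. For each $t_a=t\cup\{x\leftarrow a\}$ it obtains a *conflict set* $S_a\subseteq vars(t_a)$. If $t_a$ is $k$-consistent, $S_a$ is the set returned by expanding $t_a$. Otherwise $S_a$ is any set such that $t_a[S_a]$ is $k$-inconsistent. The second case includes values already pruned at $t$. If $x\notin S_a$, the algorithm jumps over $x$ and returns $S_a$. If this never happens, it returns $\bigcup_a S_a-\{x\}$.

The variable, the order of values, and the conflict sets may be chosen by any rule, however expensive, and may depend on the whole history of the search. Our lower bounds hold for all such choices. Always taking $S_a=vars(t_a)$ gives $\mathrm{MC}_k$, and $k=0$ gives CBJ and BT. GAC-CBJ is defined in the same way, except that $t$ is rejected when it is inconsistent or when enforcing GAC on $P|_t$ empties a domain. We count expanded nodes, all of which are visited nodes.

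### 2.3 Slowly Growing Functions

Write $f^{(h)}$ for the $h$-fold iterate of $f$. Let
$$A_2(h)=2^h,\qquad A_{r+1}(h)=A_r^{(h)}(1),$$
and let $\lambda_r(n)$ be the least $h\ge1$ with $A_r(h)\ge n$. For $n\ge2$, we have $\lambda_2(n)=\lceil\log_2 n\rceil$ and $\lambda_3(n)=\log^* n$. The inverse Ackermann function $\alpha(n)$ is the least $r\ge2$ with $\lambda_r(n)\le3$. All intervals below are intervals of integers.

## 3. Variable Orderings and Adversaries

In this section, we reduce lower bounds for all orderings to a game against an adversary.

A *$k$-refutation tree* is a tree of tuples in which each internal node branches on all values of one uninstantiated variable, and each leaf is $k$-inconsistent. Its root is the empty tuple unless stated otherwise. The first lemma is Chen and van Beek's perfect ordering argument with propagation added.

**Lemma 1** *If $\mathrm{MC}_k$-CBJ expands $T$ nodes on an insoluble CSP, there is a $k$-refutation tree with at most $T$ internal nodes.*

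**Proof** The case $T=0$ is immediate. We show by induction that if expanding $t$ returns $S$, there is a $k$-refutation tree rooted at $t[S]$ that branches only outside $vars(t)$. Its internal nodes are no more numerous than the nodes expanded during the call.

Each value $a$ that is considered has such a tree rooted at $t_a[S_a]$, either by induction or as a single leaf. If $x\notin S_a$, this is the required tree. Otherwise, for each $a$, add $t[S]\cup\{x\leftarrow a\}$ to every node of the tree for $a$, and join these trees under the root $t[S]$. The leaves remain $k$-inconsistent. ∎

**Definition 3 (resistant)** *A CSP is $(k,D)$-resistant if an adversary, asked for the values of any $D$ variables one at a time, can keep the tuple of its answers $k$-consistent throughout.*

Let $P^M$ be $P$ with each value replaced by $M$ interchangeable copies. Copies convert depth into size, as exclusive-or substitution does for resolution (Urquhart, 2011).

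**Lemma 2** *The same levels of consistency refute $P$ and $P^M$. If $P$ is insoluble and $(k,D)$-resistant, then $\mathrm{MC}_k$-CBJ expands at least $M^D$ nodes on $P^M$.*

**Proof** By induction on the rules, a tuple of $P^M$ is $j$-refutable exactly when its image in $P$ is. The same holds in induced CSPs. Descend through the tree of Lemma 1, following all $M$ copies of each answer of the adversary. This reaches $M^D$ nodes at depth $D$. They are $k$-consistent and hence internal. ∎

Our adversaries hide the contradiction in a pigeon-hole problem on $k+1$ uninstantiated variables.

**Lemma 3** *Let $k\ge1$, let $Q$ be a set of $k+1$ variables, and let $\tau$ assign all the other variables. Suppose each variable of $Q$ has $k$ designated values, called colors $1,\dots,k$. Suppose also that $\tau$ is consistent when extended by distinct colors on any proper subset of $Q$. Then every $t\subseteq\tau$ is $k$-consistent.*

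**Proof** Call a tuple of $P|_t$ good if it is contained in such an extension of $\tau$. Good tuples are consistent, and their subtuples are good. A good tuple with fewer than $k$ variables has a good extension to any further variable. By induction on the rules, no good tuple is $k$-refutable. The empty tuple is good. ∎

Lemmas 1 and 2 hold for GAC-CBJ with the same proofs. Lemma 3 holds for GAC when $k\ge2$ and no constraint contains three variables of $Q$. In that case, the values in $\tau$ and the colors support one another in every constraint.

## 4. Consistency and Backjumping with Large Domains

In this section, we show that with polynomially large domains, one level of consistency can save nearly the whole search tree.

**Theorem 4** *Let $1\le k<n$ and $M\ge1$. There is a binary CSP with $n$ variables and domains of size at most $d=Mn^2k(k+1)$ that strong $(k+1)$-consistency refutes, and on which $\mathrm{MC}_k$-CBJ expands at least $M^{n-k-1}$ nodes under every ordering.*

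**Proof** We construct a CSP $P$ and take $P^M$. A value of a variable $x$ is either *off* or a quadruple $(\ell,j,c,y)$. The quadruple consists of a level $\ell\in[1,n]$, a rank $j\in[0,k]$, a color $c\in[1,k]$, and a pointer to a variable $y\ne x$. The variable $x_1$ has only the values of rank $k$. Each domain has at most $n^2k(k+1)$ values. The constraints are:

- (a) Two variables at the same level have different colors.
- (b) If $x$ has value $(\ell,j,c,y)$ with $j\ge1$, then $y$ has either level $\ell$ and rank $j-1$, or a level below $\ell$ and rank $k$.

We show by induction on $\ell$ that every single assignment of level $\ell$ and rank $k$ is $(k+1)$-refutable. A *chain* is a tuple on distinct variables $z_k,\dots,z_j$, all at level $\ell$, in which $z_i$ has rank $i$ and, for $i>j$, points to $z_{i-1}$. We refute all chains by induction on $j$.

A chain with $j=0$ violates (a). For $j\ge1$, let $z_j$ point to $y$. If $y$ is in the chain, (b) is violated. Otherwise each value of $y$ violates (b), extends the chain, or has rank $k$ and a lower level. Rule 3 therefore refutes the chain. The case $j=k$ completes the induction on $\ell$. All values of $x_1$ are thus refutable, and so is the empty tuple.

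The adversary keeps an uninstantiated variable called the head, initially $x_1$. It answers *off* for any other variable. If the $i$th question asks for the head, it chooses a new uninstantiated head $y$ and answers $(n+1-i,k,1,y)$.

After at most $n-k-1$ answers, we can choose distinct uninstantiated variables $z_k,\dots,z_0$, with $z_k$ the head. Let these form $Q$. Let color $c$ of $z_j$ be the value $(1,j,c,z_{j-1})$, where $z_{-1}=z_k$. Let $\tau$ extend the answers by *off* outside $Q$. The former heads have decreasing levels above 1, so Lemma 3 applies. Thus $P$ is $(k,n-k-1)$-resistant, and Lemma 2 finishes the proof. ∎

Taking $M=\lceil(n^2k(k+1))^{1/\varepsilon}\rceil$ gives $d=n^{O(1/\varepsilon)}$ and at least $d^{(1-\varepsilon)(n-k-1)}$ nodes. Conversely, in an insoluble CSP every node with at most $k$ uninstantiated variables is $k$-inconsistent. Hence $\mathrm{MC}_k$ expands fewer than $2d^{\,n-k-1}$ nodes, even under its worst ordering.

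## 5. Consistency and Backjumping with Bounded Domains

In this section, we prove the main result, in which the domain size does not depend on $n$.

The variables are arranged at $m$ positions on a line. The constraints demand a trail that starts at position 1 and moves right forever. The adversary must carry this trail past regions where many variables have been instantiated. Erdős, Graham, and Szemerédi (1975) show that random edges of about $\log m$ different lengths keep a line connected past deleted regions. Spending one variable per position on each length loses a factor of $\log m$.

We instead spell out the length of a jump on the positions being jumped over. A constraint of small arity cannot read the whole spelling. We therefore arrange that the *location* of one symbol identifies many of the symbols before it. As in Razborov's (2016) condensation, many parts of the problem share the same variables.

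Section 5.1 gives the spelling, Section 5.2 the CSP, and Section 5.3 the adversary. The results are stated in Section 5.4. Throughout, $r\ge2$, $k\ge1$, $m\ge2$, and $\lambda=\lambda_r(m)$.

### 5.1 Staged Codes

We spell an integer in stages, each of which determines the length of the next. This idea comes from universal codes and unbounded search (Elias, 1975; Bentley & Yao, 1976). For $h\ge1$, let
$$F_0(h)=h+1,\qquad F_s(h)=F_{s-1}^{(2^h-h)}(2h).$$

**Definition 4 (staged code)** *The code $(0,h)$ reads nothing and outputs $h$. For $s\ge1$, the code $(s,h)$ reads a stage of $h$ bits, representing a number $0\le i<2^h$. If $i<h$, it outputs $h+i$. Otherwise it continues as the code $(s-1,F_{s-1}^{(i-h)}(2h))$.*

For $1\le c\le\lambda$, let $\Gamma_c$ be the code $(r-2,F_{r-2}^{(c-1)}(1))$.

**Lemma 5** *Each $\Gamma_c$ reads at most $r-2$ stages. Each stage is at least twice as long as the one before, and the output is at least the length of every stage read. Every integer $1\le j\le\log_2 m$ is an output of some $\Gamma_c$.*

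**Proof** By induction on $s$, the outputs of $(s,h)$ form the interval $[h,F_s(h))$. The claims about stages follow from this and the definition. Together, the codes $\Gamma_c$ output $[1,F_{r-2}^{(\lambda)}(1))$. For $r=2$ this is $[1,\lambda]$, which suffices.

We have $F_1(h)=2^h+h\ge A_2(h)$. Since $2^h-h\ge h$, induction gives $F_s(h)\ge A_s^{(h)}(1)=A_{s+1}(h)$ for $s\ge2$. Hence for $r\ge3$ we have $F_{r-2}^{(\lambda)}(1)\ge A_{r-1}^{(\lambda)}(1)=A_r(\lambda)\ge m$. ∎

**Example 1** *For $r=3$, the first three codes read 1, 3, and 11 bits. Their outputs are $[1,2]$, $[3,10]$, and $[11,2058]$. For $r=2$, the same outputs require 2058 codes.*

### 5.2 The Problem $P(r,k,m)$

Let $\Delta=2^{13}$ and $\beta=2^{14}$. A *symbol* is a bit paired with an index in $[1,\Delta]$, so there are $\beta$ symbols. Each position $v\in[1,m]$ has the following $k+\lambda+2$ variables.

- The *gate* $u_{v,0},\dots,u_{v,k}$, with values *off* and the colors $1,\dots,k$. The variable $u_{v,k}$ also has the values *pass* and *step $g$*, for $1\le g\le20\beta$.
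- The *selectors* $x_{v,1},\dots,x_{v,\lambda}$, with values *off*, *pass*, and the pairs $(e,i)\in[0,13]\times[1,\Delta]$.
- The *marker* $y_v$, whose value is *off* or a symbol.

The value *off* is removed from $u_{1,0}$. Every domain has at most $k+21\beta$ values.

**Definition 5 (route)** *A route from $(v,c)$ is a pair $(e,i)$ followed by a sequence of symbols whose bits form a complete input to $\Gamma_c$. If the output is $j$, the span of the route is $L=2^e\beta^j$.*

Prefixes of routes are taken to be nonempty. Separately for each $(v,c)$, every prefix $w$ receives an integer $pos(w)$ and a *target* variable.

- Suppose a stage of length $h$ begins just after the prefix $w_0$. The prefixes formed by $w_0$ and fewer than $h$ further symbols make up a *group*. There are at most $\beta^h$ of them. They receive distinct positions in the *window* $(v+\beta^h,v+2\beta^h]$. The target of such a prefix $w$ is $y_{pos(w)}$.
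- A complete route $w$ of span $L$ *lands* at a position $pos(w)\in(v+2L,v+14L]$. Its target is $u_{pos(w),0}$.

We choose these positions in Section 5.3. The present subsection holds for any choice.

To *write* a prefix $w$, assign its initial pair to $x_{v,c}$, and assign $\sigma$ to $y_{pos(w')}$ for each prefix $w'\sigma$ of $w$. The prefix is *writable* if all these markers have positions at most $m$. By Lemma 5, the windows used by one route are disjoint and lie strictly between $v$ and its landing. In particular, a route uses no marker twice.

The *signature* $sig(w)$ consists of some of the assignments that write $w$: the one to $x_{v,c}$ and, for each stage in which $w$ has symbols, the one writing the last of them. It has at most $r-1$ variables, and
$$sig(w\sigma)\subseteq sig(w)\cup\{y_{pos(w)}\leftarrow\sigma\}.\tag{1}$$

By "$s$ forces $z$" we mean the constraint that forbids $s\cup\{z\leftarrow\textit{off}\}$. If an index of $z$ is out of range, the constraint forbids $s$ itself. The constraints of $P(r,k,m)$ are:

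1. No two variables of a gate have the same color.
2. For $i<k$, a color on $u_{v,i}$ forces $u_{v,i+1}$.
3. On $u_{v,k}$, *step $g$* forces $u_{v+g,0}$ and *pass* forces $x_{v,1}$. On $x_{v,c}$, *pass* forces $x_{v,c+1}$.
4. For every writable prefix $w$, $sig(w)$ forces the target of $w$.

The arity is at most $r$. If a writable prefix has symbols in a stage of length $h$, then $\beta^h<m$. Stage lengths at least double, so the prefix has fewer than $2\log_\beta m$ symbols. Each $(v,c)$ therefore has $O(m^2)$ writable prefixes, and there are $O(\lambda m^3+k^2m)$ constraints in all.

**Lemma 6** *Strong $K$-consistency refutes $P(r,k,m)$ for $K=\max(r,k+1)$.*

**Proof** We show by downward induction on $v$ that each color of $u_{v,0}$ is $K$-refutable. The case $v=1$ proves the lemma.

First we refute $sig(w)$ for each writable prefix $w$ from $(v,c)$, taking longer prefixes first. If the target is out of range, $sig(w)$ is inconsistent. Otherwise we apply rule 3 to the target, which is allowed because $r-1<K$. The value *off* violates constraint 4. If $w$ is complete, the other values are refutable by the induction on $v$. If it is not, they give refutable tuples by (1).

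In particular, every pair $(e,i)$ on a selector at $v$ is refutable. Constraint 3 then refutes *pass* on $x_{v,\lambda},\dots,x_{v,1},u_{v,k}$, in that order. With the induction hypothesis, it also refutes every *step* on $u_{v,k}$.

Finally, take a consistent assignment to the gate in which $u_{v,0}$ has a color. By constraints 1 and 2, its first $k$ variables use all $k$ colors, and $u_{v,k}$ has *pass* or a *step*. So every extension of a color of $u_{v,0}$ to the $k+1$ gate variables is refutable. ∎

A *move* from $v$ to $z\le m$ is either a step, with $0<z-v\le20\beta$, or a route from some $(v,c)$ that lands at $z$. A *trail* is a possibly empty sequence of consecutive moves starting at position 1.

A trail defines an assignment $\tau$ to all variables outside the gate at its end. For each move from $v$, the variables $u_{v,0},\dots,u_{v,k-1}$ receive the colors $1,\dots,k$. A step is recorded on $u_{v,k}$. For a route from $(v,c)$, the variables $u_{v,k},x_{v,1},\dots,x_{v,c-1}$ receive *pass*, and the route is written. All remaining variables are *off*.

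The next lemma shows that sharing the markers does not activate unintended constraints.

**Lemma 7** *If $\tau$ is the assignment of a trail, every $t\subseteq\tau$ is $k$-consistent. If $k\ge2$, then GAC does not reject $t$ either.*

**Proof** We apply Lemma 3 with $Q$ the final gate. No constraint contains three variables of $Q$, and constraints 1 to 3 hold by construction.

For constraint 4, suppose $sig(w)\subseteq\tau$ for a prefix $w$ from $(v,c)$. The value of $x_{v,c}$ shows that the trail leaves $v$ by a route $\rho$ from $(v,c)$ with the same initial pair as $w$. We show, stage by stage, that $w$ is a prefix of $\rho$.

Suppose $w$ and $\rho$ agree up to the start of a stage in which $w$ has symbols. Then $\rho$ also has this stage, with the same group and window. The window lies strictly between two consecutive positions of the trail and misses the other windows of $\rho$. So the only markers in it that are not *off* are those writing this stage of $\rho$.

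Let $w'\sigma$ be the longest prefix of $w$ that ends in this stage. The assignment $y_{pos(w')}\leftarrow\sigma$ is in $sig(w)$ and hence in $\tau$. Thus $pos(w')=pos(\rho')$ for a prefix $\rho'\sigma$ of $\rho$, where $\rho'$ is in the group of $w'$. Positions within a group are distinct, so $w'=\rho'$. This completes the induction.

The target of $w$ is therefore a marker written by $\rho$, or the first gate variable at its landing. It is in range and is not *off*. ∎

### 5.3 Extending a Trail

For a finite set $B$ of integers, let $B^+$ be the union of all intervals $I$ with $|B\cap I|\ge|I|/20$. Then $B\subseteq B^+$, and $B^+$ grows with $B$. A minimal family of these intervals covering $B^+$ covers no point three times, so $|B^+|\le40|B|$. Writing $B^{++}=(B^+)^+$, we have
$$|B^{++}|\le1600|B|.\tag{2}$$

**Definition 6 (sound position)** *A position $p$ is sound if the following holds for every power of two $L\ge\beta$. Let $B\subseteq[1,m]$, and let $U$ and $Z$ be sets of at least $L/2$ positions each, all within distance $20L$ of $p$. Suppose that $U\cap B^+=\emptyset$, and that $2L<z-v\le14L$ for all $v\in U$ and $z\in Z$. Then some route starts in $U$, lands in $Z$, and has no marker at a position in $B$.*

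**Lemma 8** *The integers $pos(w)$ can be chosen so that position 1 is sound and at least $m/2$ positions are sound.*

**Proof** Choose a uniformly random injection for each group and a uniformly random landing for each route, all independently. Fix $p,L,B,U,Z$ as in Definition 6. The markers of a route lie between its ends, so we may assume that $B$ also lies within distance $20L$ of $p$.

Since $L<m$, we can write $L=2^e\beta^j$ with $0\le e\le13$ and $1\le j\le\log_2m$. By Lemma 5, some $\Gamma_c$ has an input with output $j$. For $v\in U$, consider the routes from $(v,c)$ that have this $e$ and these input bits. Only their indices vary, so their prefixes are the non-root nodes of a complete $\Delta$-ary tree.

Call an incomplete prefix *bad* if its position is in $B$, and a complete route bad if it lands outside $Z$. Since $v\notin B^+$, a window of size $W$ contains fewer than $(2W+1)/20\le W/2$ points of $B$. The set $Z$ contains at least $L/2$ of the $12L$ possible landings. Sampling without replacement does not increase the probability that all samples fall in $B$. Hence any $b$ given prefixes are all bad with probability at most $\theta^b$, where $\theta=23/24$.

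A *cut* is a set containing exactly one prefix of each route in the tree. If every route has a bad prefix, the shortest bad prefixes form a cut. Let $f_i$ be the sum of $\theta^{|C|}$ over the cuts $C$ of a tree of height $i$. Then $f_0=0$ and $f_{i+1}=(\theta+f_i)^\Delta$. By induction,
$$f_i\le(24/25)^\Delta<2^{-250},$$
since $\theta+2^{-250}<24/25$. So $v$ has no suitable route with probability below $2^{-250}$.

These events are independent for different $v$. All of $U$ therefore fails with probability at most $2^{-125L}$. There are at most $8^{40L+1}$ triples $(B,U,Z)$, so $p$ is unsound with probability at most $\sum_{L\ge\beta}2^{3-5L}<1/4$. By Markov's inequality, more than $m/2$ positions are unsound with probability below $1/2$. Both requirements thus hold with positive probability. ∎

We fix such a choice. A move *avoids* $B$ if its two ends and the positions of its markers are outside $B$. The next proof adapts the doubling argument of Erdős et al. (1975).

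**Lemma 9** *Let $B\subseteq[1,m]$, and let $p<q$ be sound positions outside $B^{++}$. Then some sequence of moves avoiding $B$ leads from $p$ to $q$.*

**Proof** If $q-p\le20\beta$, one step suffices. Otherwise let $H>\beta$ be the power of two with $10H<q-p\le20H$. For $L=\beta,2\beta,4\beta,\dots,H$, put
$$I_L=(p+3L,p+4L],\qquad J_L=[q-4L,q-3L).$$
These intervals lie between $p$ and $q$. Since $p,q\notin B^{++}$, each contains fewer than $(4L+1)/20\le L/4$ points of $B^+$.

Let $U_L$ be the set of points of $I_L-B^+$ that can be reached from $p$ by moves avoiding $B$. We claim that $|U_L|\ge L/2$. For $L=\beta$, single steps show this. Suppose it holds for some $L<H$, and let $Z=(I_{2L}-B^+)-U_{2L}$. Distances from $I_L$ to $I_{2L}$ lie in $(2L,5L)$. If $|Z|\ge L/2$, the soundness of $p$ gives a move from $U_L$ to $Z$ avoiding $B$, a contradiction. Hence $|U_{2L}|\ge2L-L/2-L/2=L$.

Similarly, let $Z_L$ be the set of points of $J_L-B^+$ from which $q$ can be reached by such moves. Single steps give $|Z_\beta|\ge\beta/2$. If $|Z_L|\ge L/2$ and $L<H$, the soundness of $q$ shows that fewer than $L/2$ points of $J_{2L}-B^+$ lack a move into $Z_L$ avoiding $B$. Hence $|Z_{2L}|\ge L$.

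Distances from $I_H$ to $J_H$ lie in $(2H,14H]$, and both intervals are within $20H$ of $p$. The soundness of $p$ now gives a move from $U_H$ to $Z_H$ avoiding $B$. ∎

**Lemma 10** *$P(r,k,m)$ is $(k,\lfloor m/4000\rfloor)$-resistant. For $k\ge2$, GAC does not reject the adversary's answers either.*

**Proof** Let $B$ be the set of positions of the variables asked for so far. By (2), $|B^{++}|<m/2$ throughout the game, so some sound position lies outside $B^{++}$. The adversary keeps a trail that ends at the first such position $p$, and whose assignment contains all of its answers. It begins with the empty trail and $p=1$.

A new question enlarges $B$ to $B'$. Let $q\ge p$ be the first sound position outside $(B')^{++}$. Both $p$ and $q$ are outside $B^{++}$. If $q>p$, the adversary uses Lemma 9 to extend the trail to $q$ by moves avoiding $B$. This changes no variable at a position in $B$, so earlier answers are preserved. It then answers from the assignment of the trail, which is possible because $q\notin B'$. Lemma 7 completes the proof. ∎

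### 5.4 Relationship Between $\mathrm{MC}_k$-CBJ and $\mathrm{MC}_{k+1}$

**Theorem 11** *Fix $r\ge2$ and $k\ge r-1$. For all large $n$, there is a CSP with $n$ variables, domains of size at most $2k+42\beta$, and $O(n^3)$ constraints of arity at most $r$, such that:*

1. *strong $(k+1)$-consistency refutes it;*
2. *$\mathrm{MC}_k$-CBJ expands $2^{\Omega(n/\lambda_r(n))}$ nodes under every ordering;*
3. *if $k\ge2$, the same lower bound holds for GAC-CBJ.*

**Proof** Let $m=\lfloor n/(k+\lambda_r(n)+2)\rfloor$. Pad $P(r,k,m)$ to $n$ variables with unconstrained ones, and take two copies of each value. Apply Lemmas 2, 6, and 10. ∎

For comparison, we show that arc consistency cannot produce so large a gap. This is a direct application of the following theorem of Dymond and Tompa (1985).

Take an acyclic directed graph with $N$ vertices and bounded in-degree, in which one vertex is *challenged*. In each round, one player places pebbles on vertices. The opponent either keeps the challenge where it is or moves it to a newly pebbled vertex. The theorem states that with $O(N/\log N)$ pebbles in total, the first player can ensure that all immediate predecessors of the challenged vertex are pebbled.

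**Theorem 12** *Fix the domain size $d$ and the arity $r$. If GAC-CBJ expands $T$ nodes on an insoluble CSP with $n$ variables, then under some ordering BT expands at most $(T+1)2^{O(n/\log n)}$ nodes.*

**Proof** Lemma 1 gives a tree with at most $T$ internal nodes and $dT+1$ leaves. It suffices to extend each consistent leaf $t$ by a tree of depth $O(n/\log n)$ with inconsistent leaves.

Enforcing GAC on $P|_t$ empties a domain. Form a graph on the at most $nd$ deleted values. If $(x,a)$ was deleted for lack of support in a constraint $C$, its predecessors are the previously deleted values of the other variables of $C$. The in-degree is below $rd$.

Call a value *taken* if the current node assigns it. Instantiate the variable whose domain was emptied, and challenge the value taken. Then follow the pebbling strategy, instantiating the variable of each pebbled value if it is still uninstantiated. Move the challenge to the earliest-deleted newly pebbled value that is taken, provided it was deleted before the challenged value. The challenged value is then always taken, and no pebbled value deleted before it is taken.

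At the end, let $C$ be the constraint that deleted the challenged value, and instantiate the remaining variables of $C$. Every value now assigned in $C$ was still present at that deletion. So $C$ is violated. ∎

On binary CSPs, strong 2-consistency is arc consistency once constraints with the same scope are merged. The exponent $n/\log n$ in Theorem 11 is therefore optimal for $r=2$ and $k=1$. For ternary constraints and constant domains, arc consistency saves at most a factor $2^{O(n/\log n)}$ over perfectly ordered BT. Strong 3-consistency can save $2^{\Omega(n/\log^*n)}$ over perfectly ordered GAC-CBJ.

## 6. Consistency and Backjumping with Boolean Domains

In this section, we encode the construction with Boolean variables. We count leaves by the method of Pudlák and Impagliazzo (2000). The second encoding spreads each variable over several blocks, much as Alon, Bruck, Naor, Naor, and Roth (1992) do to amplify the distance of a code.

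**Theorem 13** *In each of the following cases, for all large $n$, there is a Boolean CSP with $n$ variables and $O(n^3)$ constraints of arity at most $K$ that strong $K$-consistency refutes, and on which CBJ expands at least $T$ nodes under every ordering:*

1. *for fixed $r\ge2$, with $K=20r$ and $T=2^{\Omega(n/\lambda_r(n))}$;*
2. *for fixed $\varepsilon>0$, with $K=O(\alpha(n))$ and $T=2^{(1-\varepsilon)n}$.*

**Proof** Let $P=P(r,1,m)$. It has $N=m(\lambda+3)$ variables, strong $r$-consistency refutes it, and its adversary can give $D=\lfloor m/4000\rfloor$ consistent answers. Its domains have fewer than $2^{19}$ values, so we may fix a map from $G=\{0,1\}^{19}$ onto each domain.

In both cases, each variable of $P$ will be a function of at most $w$ Boolean variables, called its bits. Each constraint is replaced by the corresponding constraint on all the bits of its variables. By induction on Definition 1, if $s$ is $r$-refutable, then every assignment to the bits of $vars(s)$ that decodes to $s$ is $rw$-refutable. So we may take $K=rw$.

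The Boolean adversary may declare an answer *free*, and must then cope with either value. Suppose it always gives at least $f$ free answers before an inconsistency arises. If free answers are chosen by fair coins, each leaf of a 0-refutation tree is reached with probability at most $2^{-f}$. The tree then has at least $2^f$ leaves. By Lemma 1, CBJ expands at least $2^f-1$ nodes.

*Case 1.* Give each variable its own bits $b_0,\dots,b_{19}$, representing $(b_1\oplus b_0,\dots,b_{19}\oplus b_0)\in G$. Complementing all 20 bits preserves the value, so the first bit asked for can be free. The adversary then consults the adversary for $P$ and fixes the other 19 bits accordingly. Thus $f\ge D$. Take $m=\lfloor n/(20(\lambda_r(n)+3))\rfloor$ and pad to $n$ variables.

*Case 2.* Take $r=\alpha(m)$. For large $m$ we have $\lambda=3$, since $A_r(2)=4$. So $N=6m$, and $D\ge\delta N$ for $\delta=1/30000$. Fix $\eta<\min(\varepsilon,1)/3$ with $1/\eta$ a positive integer.

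We use $N$ blocks of $W$ bits each. Choose $g=\lceil2/(\eta\delta)\rceil$ bijections $\pi_1,\dots,\pi_g$ from the variables of $P$ to the blocks, with the following property. For every set $X$ of at least $\delta N$ variables and every set $Y$ of at least $\eta N$ blocks, some $\pi_i(X)$ meets $Y$. Random bijections fail with probability at most $4^N(1-\eta)^{\delta Ng}<1$.

Next choose a function $\phi:\{0,1\}^W\to G^g$ that remains onto whenever all but $\eta W$ of its inputs are fixed. A random function fails with probability at most $3^W2^{19g}\exp(-2^{\eta W-19g})$. This is below 1 for a sufficiently large constant $W$, which we take to be a multiple of $1/\eta$.

Through $\phi$, each block holds $g$ *shares* in $G$. A variable $x$ is represented by the exclusive-or, over $i$, of the $i$th share of block $\pi_i(x)$. Each share belongs to exactly one variable. We have $w=gW$, so $K=O(\alpha(m))$.

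The first $(1-\eta)W$ questions in each block receive free answers. At the next question in that block, the adversary *closes* it by fixing its shares one at a time. A share is arbitrary unless it is the last unfixed share of its variable. In that case it is chosen to give the value supplied by the adversary for $P$. The property of $\phi$ provides values of the remaining bits that realize these shares. All further questions in the block are answered from those values.

While at least $\eta N$ blocks are open, fewer than $\delta N$ variables have all their shares fixed, by the choice of the bijections. The values supplied are therefore consistent in $P$. A fully instantiated Boolean constraint involves only closed blocks, so it is satisfied. Hence an inconsistency requires more than $(1-\eta)N$ closed blocks, and $f\ge(1-\eta)^2NW$.

Take $m=\lfloor n/(6W)\rfloor$ and pad to $n$ variables. Then $2^f-1\ge2^{(1-\varepsilon)n}$ for large $n$. ∎

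Each constraint can be written as the clauses that exclude its forbidden tuples. The rules of Definition 1 then become axioms, weakening, and resolution. Tree-like resolution refutations yield 0-refutation trees that are no larger. Theorem 13 therefore gives polynomial-size CNF formulas with refutations of constant width $20r$ that need tree-like size $2^{\Omega(n/\lambda_r(n))}$. It also gives such formulas with refutations of width $O(\alpha(n))$ that need tree-like size $2^{(1-\varepsilon)n}$.

## 7. Conclusion

We gave three lower bounds for backjumping that hold under every dynamic variable ordering. First, on binary CSPs with polynomially large domains, the gap between $\mathrm{MC}_k$-CBJ and $\mathrm{MC}_{k+1}$ can have essentially the largest possible exponent. Second, with constant domains, arity $r$, and fixed $k\ge r-1$, the gap can be $2^{\Omega(n/\lambda_r(n))}$. The logarithmic loss in the pebbling bounds is thus unavoidable for arc consistency, but can be avoided for strong 3-consistency on ternary constraints. Third, an inverse Ackermann level of consistency can replace $2^{(1-\varepsilon)n}$ nodes of Boolean search. We have not determined whether a constant level of consistency and a constant domain size together allow a gap of $2^{\Omega(n)}$.
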